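\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\JH}{J^{\mathrm H}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Exact volume and satisfiability transition of asymmetric neural networks between logarithmic and linear connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prescribed asymmetry of the synapses couples the storage problems of all the neurons in a recurrent network. We solve the resulting constraint satisfaction problem for $N$ neurons of connectivity $C$ and $\alpha C$ random binary memories, for every $\alpha<1/2$, every margin and every asymmetry $\eta\in(-1,1)$. The solution is rigorous. It holds on random regular graphs, and on all regular graphs with a comparable spectral gap, whenever $\log N\ll C\ll N$. We obtain the SAT/UNSAT threshold in closed form, prove the replica symmetric formula for the volume of solutions, and show that the overlap takes a single value throughout the SAT phase. At the asymmetry-driven transition the volume vanishes as $(\eta-\eta_c)^{(1/4+\alpha)NC}$, while the overlap stays below one. The earlier replica theory was derived for $C=O(\log N)$. We show that its critical line is not the threshold for $C\le(1-\delta)\log_2N$, nor for $C$ proportional to $N$.
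\end{abstract}

\section{Introduction}

A recurrent network of binary neurons stores a memory when that memory is a fixed point of its dynamics~\cite{hopfield}. Gardner~\cite{gardner} proposed to measure the volume of the synaptic matrices that store a given set of random memories. With no further requirement, each row of the matrix solves its own perceptron problem. The correlation between reciprocal synapses, however, affects retrieval~\cite{knm}, and fixing it makes the rows interact.

This problem was introduced by Gardner, Gutfreund and Yekutieli~\cite{ggy} (GGY). Their replica symmetric (RS) calculation predicts a line
\begin{equation}\label{eq:line}
\eta_c=-1+2\alpha\kappa^2
\end{equation}
on which solutions of asymmetry $\eta$ and margin $\kappa$ disappear although their overlap is less than one. Aguirre-L\'opez, Pastore and Franz~\cite{apf}, whose work is our starting point, argued that this is a collapse onto a set of lower dimension, with no preceding clustering. They based this on a one pattern model and on the positivity of the replicon. Three matters remained unsettled.
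\begin{enumerate}[(i)]
\item The calculation relies on the replica trick and on a mean-field assumption of site symmetry, which according to~\cite{apf} might be too strong. A cavity derivation of the GGY equations is left open there.
\item The replicon tests local stability. It cannot exclude a discontinuous clustering transition.
\item The average over the memories is argued only for $C=O(\log N)$. The need for this restriction was questioned in~\cite{theumann}, and the true range of validity was unknown.
\end{enumerate}

The rigorous results that we know of concern a single perceptron. They include Gardner's formula~\cite{st,talagrand}, the capacity~\cite{stojnic}, the extension to negative margins at load below one~\cite{ce}, and a variational formula for concave potentials~\cite{ccm}. They do not apply here, because the rows interact and are all built from the same memories.

The contribution of this paper is to settle (i) and (ii), and to locate both ends of the range in (iii), for all $\alpha<1/2$. This covers the whole asymmetry-driven transition at every positive margin, and the whole phase diagram when $\kappa\ge1.04$. The GGY formula turns out to hold up to $C=o(N)$, exponentially beyond the connectivities for which it was derived. We also determine the exponent with which the volume vanishes.

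The plan is the following. Sec.~\ref{sec:model} defines the problem and states the results. In Sec.~\ref{sec:gauss} we solve an auxiliary network with Gaussian disorder by the cavity method. In Sec.~\ref{sec:mpn} we return to binary memories and hard constraints. Sec.~\ref{sec:disc} discusses what remains open. Three technical statements are proved in the appendices.

\section{CSP for diluted networks with definite asymmetry}\label{sec:model}

Let $G$ be a simple $C$-regular graph on $N$ sites. A synaptic matrix $J\in\mathbb R^n$, $n=NC$, has an entry $J_{ij}$ for each oriented edge, and $J_i\in\mathbb R^C$ is its $i$th row. We write $(TJ)_{ij}=J_{ji}$, $\Pi_\pm=(1\pm T)/2$, and $|\cdot|$ for the Euclidean norm. The memories $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$, with $P/C\to\alpha$. The gap variables are
\begin{equation}\label{eq:gaps}
\Delta_{i\mu}=(BJ)_{i\mu}=\frac1{\sqrt C}\sum_{j\in\partial i}b^\mu_{ij}J_{ij},\qquad b^\mu_{ij}=\xi_i^\mu\xi_j^\mu .
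\end{equation}
The operator $B$ is block diagonal, and each $P\times C$ block $B_i$ has independent entries. The set of solutions $\cS_\eps$ consists of the $J$ such that, for \emph{all} $i$ and $\mu$,
\begin{equation}\label{eq:csp}
\Delta_{i\mu}\ge\kappa,\qquad \Big|\frac1C\sum_{j\in\partial i}J_{ij}^2-1\Big|\le\eps,\qquad\Big|\frac1C\sum_{j\in\partial i}J_{ij}J_{ji}-\eta\Big|\le\eps .
\end{equation}
The windows of arbitrarily small width $\eps\in(0,1)$ replace the delta functions of~\cite{ggy,apf}. With the normalization used there, the fractional volume is
\[
V_\eps=(2\pi e)^{-n/2}(1-\eta^2)^{-n/4}\vol\cS_\eps .
\]
Let $\Lambda$ be the second largest modulus of an adjacency eigenvalue of $G$. Except in Proposition~\ref{prop:range}, we assume
\begin{equation}\label{eq:hyp}
C/\log N\to\infty,\qquad C/N\to0,\qquad\Lambda/C\to0 .
\end{equation}
The last condition holds for random regular graphs, where $\Lambda=O(\sqrt C)$ with high probability~\cite{cgj,ty}. Throughout, $0<\alpha<1/2$ and $|\eta|<1$. We write w.h.p.\ for ``with probability tending to one''. The letters $K,c$ denote positive constants independent of $N$, and $Z,Z'$ are independent standard Gaussians. The standard deviation is denoted by $\sd$.

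The order parameters are two overlaps $q\ge0$ and $h$, a shift $r$, and two variances $d_\pm>0$. Put $f_d(y)=\log\PP(y+\sqrt d\,Z'\ge\kappa)$ and
\begin{equation}\label{eq:defs}
\begin{gathered}
d=\frac{d_++d_-}2,\qquad x=\frac{d_+-d_-}{2d},\qquad y=r+\sqrt q\,Z,\\
t=\E f_d'(y),\qquad p=\alpha\E f_d'(y)^2,\qquad\Gamma=-\alpha\E f_d''(y).
\end{gathered}
\end{equation}
After taking the sum and the difference of the two overlap equations, the RS system of~\cite{ggy,apf} reads
\begin{gather}
q\pm h=d_\pm^2\,(p\pm\alpha t^2),\qquad r=x\,d\,t,\label{eq:rs}\\
q\pm h+d_\pm=1\pm\eta .\label{eq:norm}
\end{gather}
On a solution, the RS free energy equals
\begin{equation}\label{eq:S}
S=\frac14\log\frac{d_+d_-}{1-\eta^2}+\alpha\E f_d(y)+\frac{d\,p}2 .
\end{equation}
Finally, define
\begin{equation}\label{eq:kc}
\kappa_c(\alpha,\eta)=\max_{-\infty<\tau\le\infty}\left\{\sqrt{\frac{1+\eta-\big(2\sqrt\alpha\,\sd(\min(Z,\tau))-\sqrt{1-\eta}\,\big)_+^2}{2\alpha}}-\E(Z-\tau)_+\right\}.
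\end{equation}
The radicand is positive because $2\sqrt\alpha<\sqrt2\le\sqrt{1+\eta}+\sqrt{1-\eta}$. In particular $\kappa_c>0$.

\begin{theorem}\label{thm:main}
Let $\kappa\in\mathbb R$.
\begin{enumerate}[(a)]
\item If $\kappa>\kappa_c$, then for all small $\eps$ the set $\cS_\eps$ is empty w.h.p.
\item If $\kappa<\kappa_c$, the system \eqref{eq:rs}--\eqref{eq:norm} has exactly one solution. There is $K$ such that, for every $\eps$, w.h.p.\ $|n^{-1}\log V_\eps-S|\le K\eps$.
\item If $\kappa<\kappa_c$ and $\delta>0$, there is $c>0$ such that, for all small $\eps$, w.h.p.\ all but a fraction $e^{-cn}$ of the pairs $(J^1,J^2)\in\cS_\eps^2$ satisfy
\begin{equation}\label{eq:overlap}
\frac1N\sum_i\left(\Big|\frac{J_i^1\cdot J_i^2}C-q\Big|+\Big|\frac{J^1_i\cdot(TJ^2)_i}C-h\Big|\right)\le\delta .
\end{equation}
\end{enumerate}
\end{theorem}

Part (c) gives site symmetry of the overlaps and excludes replica symmetry breaking, whether continuous or not. The next result describes the asymmetry-driven transition. Let $\JH=B^{\mathsf T}\mathbf 1$ be the Hebb matrix.

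\begin{theorem}\label{thm:line}
Let $\kappa>0$ and $\alpha<1/(2+\kappa^2)$. Then $\kappa>\kappa_c$ for $\eta<\eta_c$, and $\kappa<\kappa_c$ for $\eta_c<\eta\le1-4\alpha$. As $\eta\downarrow\eta_c$,
\[
q\to\frac{\alpha\kappa^2}{1-2\alpha}<1,\qquad x\to-1,\qquad r\to-\infty,\qquad S=\Big(\frac14+\alpha\Big)\log(\eta-\eta_c)+O(1).
\]
Moreover, w.h.p.\ every $J\in\cS_\eps$ obeys
\begin{equation}\label{eq:hebb}
|\Pi_+J-\kappa\JH|^2+2\kappa\sum_{i,\mu}(\Delta_{i\mu}-\kappa)\le\frac n2\big(\eta-\eta_c+2\eps+o(1)\big).
\end{equation}
\end{theorem}

Neither condition on $C$ in \eqref{eq:hyp} can be dropped.

\begin{proposition}\label{prop:range}
Let $\kappa>0$, $0<\delta<1$, and let $G$ be any $C$-regular graph.
\begin{enumerate}[(a)]
\item If $P\ge2$ and $C\le(1-\delta)\log_2N$, then w.h.p.\ no $J$ satisfies $BJ\ge\kappa$.
\item If $\liminf C/N>0$ and $\eta+2\eps\le\eta_c+\delta$, then $\limsup\PP(\cS_\eps\ne\emptyset)\le K\sqrt\delta$, with $K$ independent of $\delta,\eta,\eps$.
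\end{enumerate}
\end{proposition}

\section{Gaussian edge network}\label{sec:gauss}

We first soften the constraints. Fix a smooth convex function $\ell$ that vanishes on $(-\infty,0]$, is positive elsewhere, and has slope one on $[1,\infty)$. The \emph{soft} potentials are $u_\beta(y)=-\beta\ell(\kappa-y)$. The \emph{hard} potential $u_\infty$ is their limit as $\beta\to\infty$. For $z=(z_+,z_-)\in(0,\infty)^2$, let $Q=z_+\Pi_++z_-\Pi_-$ and consider the Gibbs measure
\begin{equation}\label{eq:gibbs}
\frac1{\Xi}\exp\Big(-\frac12J\cdot QJ+\sum_{i,\mu}u(\Delta_{i\mu})\Big)\,\mathrm dJ .
\end{equation}
Brackets $\av\cdot$ denote averages over independent replicas $J^1,J^2,\dots$ drawn from it.

The \emph{Gaussian edge network} is the model \eqref{eq:gibbs} on the complete graph with $C+1$ sites, with the $b_{ij}^\mu=b_{ji}^\mu$ in \eqref{eq:gaps} replaced by independent standard Gaussians. Two reciprocal synapses still share their disorder, but the correlations around loops are removed. In both networks the usual bound for matrices with independent entries gives
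\begin{equation}\label{eq:op}
\PP(\|B\|>K_0+s)\le Ne^{-cC(1+s^2)},\qquad s\ge0 .
\end{equation}
We write $\Omega=\{\|B\|\le K_0\}$.

\subsection{Variational free energy}

For a soft or hard $u$, let $f_d(y)=\log\E e^{u(y+\sqrt dZ')}$. Since $(\Delta-y)^2/d$ is jointly convex in its three variables, Pr\'ekopa's theorem shows that
\begin{equation}\label{eq:prekopa}
f_d(y)+\tfrac12\log d\ \text{ is jointly concave in }(y,d).
\end{equation}
We also have $-1/d\le f_d''\le0$ and $2\partial_df_d=f_d''+f_d'^2$. A \emph{fixed point} for $(u,z)$ is a solution of \eqref{eq:rs}, with this $f_d$, in which \eqref{eq:norm} is replaced by
\begin{equation}\label{eq:fp}
(z_\pm+\Gamma)\,d_\pm=1 .
\end{equation}

We shall identify fixed points with maximizers of a concave functional. Convex problems over random variables have been used in this way at zero temperature, for instance in~\cite{mrsy}. Let $D$ be a square-integrable function of $Z$, let $a_\pm\ge0$, and put
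\[
M=\big(\sqrt\alpha\,\E D,\ a_+/\sqrt2,\ a_-/\sqrt2\big),\qquad q_+=2\alpha(\E D)^2+a_+^2,\qquad q_-=a_-^2 .
\]
Call $(D,a_\pm,s)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
s\ge|M|,\qquad2\sqrt\alpha\,\sd(D-sZ)\le a_++a_- .
\end{equation}
Admissible points form a convex cone. Define
\begin{gather}
\psi(D,d)=\inf_{\lambda\in\mathbb R}\Big[f_d(D-d\lambda)+\frac{d\lambda^2}2\Big]=\inf_{\lambda\in\mathbb R}\log\E_{Z'}\,e^{u(D+\sqrt dZ')-\lambda\sqrt dZ'}\le0,\label{eq:psi}\\
\cF=\frac14\sum_\pm\big[\log d_\pm-z_\pm(q_\pm+d_\pm)\big]+\alpha\E\psi(D,d).\notag
\end{gather}
For $u=u_\beta$, $\beta\le\infty$, let $\Phi_\beta(z)$ be the supremum of $\cF$ over admissible points and $d_\pm>0$. It is convex in $z$, and $\Phi_\beta\ge\Phi_\infty$.

For the hard potential, $\psi=-\infty$ if $D\le\kappa$. If $w=(D-\kappa)/\sqrt d>0$, then
\begin{equation}\label{eq:psibounds}
\log\PP(|Z'|\le w)\le\psi(D,d)\le1+\log w .
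\end{equation}
The lower bound follows by restricting the expectation in \eqref{eq:psi} to $|Z'|\le w$, and the upper bound by taking $\lambda\sqrt d=1/w$. For any $m>0$, the point
\begin{equation}\label{eq:const}
D\equiv m,\qquad a_+=0,\qquad s^2=\frac{\alpha m^2}{1-2\alpha},\qquad a_-=2\sqrt\alpha\,s
\end{equation}
is admissible. Hence $\Phi_\infty>-\infty$.

\begin{lemma}\label{lem:max}
For each $(u,z)$ there is at most one fixed point. If it exists, $\cF$ is maximized by its $d_\pm$ together with
\begin{equation}\label{eq:star}
D=y+d f_d'(y),\qquad a_\pm=d_\pm\sqrt\alpha\,\sd f_d'(y),\qquad s=\sqrt q .
\end{equation}
At this point $q_\pm=q\pm h$, $\E D=d_+t$ and $\alpha\E\psi=\alpha\E f_d(y)+d\,p/2$. Every maximizer has the same $M$ and $d_\pm$.
\end{lemma}

\begin{proof}
Mark the point \eqref{eq:star} with a star. Let $\lambda=f'_{d^*}(y)$ and $\theta=\sqrt\alpha\sd\lambda$. By \eqref{eq:rs}, $\E D^*=d_+^*t$ and $q^*_\pm=q\pm h$, and both conditions \eqref{eq:adm} are equalities. The first expression in \eqref{eq:psi} is convex in its variable and stationary at $\lambda$, which gives the value of $\E\psi$. With $\mathsf z=\operatorname{diag}(z_+,z_+,z_-)$, Eq.~\eqref{eq:fp} gives
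\[
(\mathsf z+\Gamma)M^*=(\sqrt\alpha\,t,\ \theta/\sqrt2,\ \theta/\sqrt2).
\]
Integration by parts gives $\alpha\E\lambda Z=-\Gamma|M^*|$. So for any admissible point
\begin{equation}\label{eq:dual}
\begin{aligned}
\alpha\E\lambda D&=\alpha t\,\E D+\alpha\Cov(\lambda,D-sZ)-\Gamma s|M^*|\\
&\le(\mathsf z+\Gamma)M^*\cdot M-\Gamma|M||M^*|\le\mathsf zM^*\cdot M,
\end{aligned}
\end{equation}
with equality at the star.

By \eqref{eq:prekopa}, $f_d(D-d\lambda)+\frac12d\lambda^2+\frac12\log d$ is a concave function of $(D,d)$. It dominates $\psi+\frac12\log d$ and touches it at the star. Its tangent plane there gives
\[
\alpha\E\big[\psi(D,d)-\psi(D^*,d^*)\big]+\frac\alpha2\log\frac d{d^*}\le\alpha\E\lambda(D-D^*)+\Big(\frac\alpha{2d^*}-\frac\Gamma2\Big)(d-d^*).
\]
Let $g=\frac14\log(d_+d_-)-\frac\alpha2\log d$. Using \eqref{eq:fp} and \eqref{eq:dual}, we obtain
\[
\cF-\cF^*\le g-g^*-\sum_\pm\partial_\pm g^*\,(d_\pm-d_\pm^*)-\tfrac12(M-M^*)\cdot\mathsf z(M-M^*).
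\]
The second derivative of $g$ in a direction $(v_+,v_-)$ is at most $(\frac\alpha2-\frac14)\sum_\pm v_\pm^2/d_\pm^2$, so $g$ is strictly concave. Thus $\cF<\cF^*$ unless $M=M^*$ and $d_\pm=d^*_\pm$. These values determine $q,h,t$ and $r$.
\end{proof}

\begin{lemma}\label{lem:kc}
The largest $k$ for which some admissible point has $D\ge k$ and $q_\pm\le1\pm\eta$ is $k=\kappa_c$.
\end{lemma}

\begin{proof}
Take such a point. Increase $a_\pm$ until $q_\pm=1\pm\eta$, and increase $s$ by $1/\sqrt2$ times the total increment. This preserves \eqref{eq:adm}, because $2\alpha<1$. Now $s\ge|M|=1$. Replacing $D$ by $\E D+(D-\E D)/s$, we may take $s=1$.

Choose $\tau\le\infty$ with $\E(Z-\tau)_+=\E D-k$. Among nonnegative variables with this mean, $(Z-\tau)_+$ is the closest to $Z$ in $L^2$. Hence $\sd(D-Z)\ge\sd(\min(Z,\tau))$, and
\[
a_+\ge\big(2\sqrt\alpha\,\sd(\min(Z,\tau))-\sqrt{1-\eta}\,\big)_+ .
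\]
Since $2\alpha(\E D)^2=1+\eta-a_+^2$, it follows that $k\le\kappa_c$. Equality holds for $D=\kappa_c+(Z-\tau)_+$, with $\tau$ optimal in \eqref{eq:kc}.
\end{proof}

This last point satisfies $\alpha\E(\kappa_c-Z)_+^2\le\alpha\E(D-Z)^2\le|M|^2=1$, which is Gardner's bound. For $\kappa\ge1.04$ we have $\E(\kappa-Z)_+^2>2$, so $\kappa>\kappa_c$ already at some $\alpha<1/2$. Adding memories only removes solutions. For these margins Theorem~\ref{thm:main} therefore describes all loads.

\subsection{Cavity approach for soft constraints}

\begin{proposition}\label{prop:cavity}
For soft $u$ a fixed point exists. In the Gaussian edge network, the variables $J_{ij}$ and $\Delta_{i\mu}$ have bounded moments of all orders, and
\[
\E\av{J^a_{ij}(J^b_{ij}\pm J^b_{ji})}\to R^{ab}_\pm:=q\pm h+\delta_{ab}d_\pm .
\]
The law of $\Delta_{i\mu}$ tends to $\E\nu_y$, where $\nu_y$ is the probability measure proportional to $e^{u(\Delta)-(\Delta-y)^2/2d}\,\mathrm d\Delta$.
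\end{proposition}

\begin{proof}
As for a single perceptron~\cite{mezard,st,talagrand}, we combine concentration with the removal of one constraint. Let $\|\cdot\|_k$ be the $L^k$ norm under $\E\av\cdot$. Appendix~\ref{app:conc} proves the moment bounds, and also
\begin{equation}\label{eq:poincare}
\|X-\E\av X\|_k\le K_k\big\||\nabla X|\big\|_{2k},\qquad k\ge2,
\end{equation}
for functions $X$ of finitely many replicas $(J^a,\Delta^a)$. In the gradient, $J^a$ and $\Delta^a$ are treated as separate variables.

\emph{Order parameters.} Write $\lambda^a_{i\mu}=u'(\Delta^a_{i\mu})$. Each average below has gradient $O(C^{-1/2})$ in every $L^k$. Along a subsequence, each therefore converges in every $L^k$ to a constant, which we name as follows:
\begin{gather*}
\frac1C\sum_jJ^a_{ij}(J^b_{ij}\pm J^b_{ji})\to R^{ab}_\pm,\qquad\frac1P\sum_\mu\lambda^1_{i\mu}\to t,\qquad\frac1N\sum_i\lambda^1_{i\mu}\to t,\\
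\frac1C\sum_\mu\lambda^1_{i\mu}\lambda^2_{i\mu}\to p,\qquad\frac1C\sum_\mu(u''+u'^2)(\Delta^1_{i\mu})\to p-\Gamma .
\end{gather*}
We must show that these constants satisfy \eqref{eq:defs}, \eqref{eq:rs} and \eqref{eq:fp}. Two mixed averages also concentrate:
\begin{equation}\label{eq:mixed}
\frac1C\sum_\mu\lambda^a_{i\mu}\lambda^b_{j\mu}\to\alpha t^2\quad(i\ne j),\qquad\frac1C\sum_jJ^a_{ij}J^b_{ji}\lambda^b_{j\mu}\to\frac{R_+^{ab}-R_-^{ab}}2\,t .
\end{equation}
To compute their means, we used exchangeability to average the first over $i,j$ and the second over $\mu$.

\emph{The synapses.} For $a\in\{1,2\}$, integration by parts in $J^1$ gives
\[
z_\pm\av{J^1\cdot\Pi_\pm J^a}=\frac n2\delta_{1a}+\av{\lambda^1\cdot B\Pi_\pm J^a}.
\]
Let $(e_1,e_2,e_3)=(1,1,-2)$. By Gaussian integration by parts in $b$, the expectation of the last term is
\[
\frac1C\sum_{i\ne j}\sum_\mu\E\Big\langle(\Pi_\pm J^a)_{ij}\Big[u''(\Delta^1_{i\mu})J^1_{ij}+\lambda^1_{i\mu}\sum_{l=1}^3e_l\big(\lambda^l_{i\mu}J^l_{ij}+\lambda^l_{j\mu}J^l_{ji}\big)\Big]\Big\rangle .
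\]
Multiplying by $2/n$ and passing to the limit, we find
\[
(z_\pm+\Gamma)R^{1a}_\pm=\delta_{1a}+(p\pm\alpha t^2)d_\pm .
\]
The difference of the cases $a=1,2$ is \eqref{eq:fp}. As the $d_\pm$ are limits of variances, they are positive. The case $a=2$ is then the first equation in \eqref{eq:rs}.

\emph{The gaps.} Let $\av\cdot_0$ be the measure without the factor $e^{u(\Delta_{11})}$. The variables $b^1_{1j}$ still appear in the constraints of the other sites. Gaussian concentration for the strongly log-concave measure \eqref{eq:gibbs} gives
\[
\frac{\langle e^{-2u(\Delta_{11})}\rangle}{\langle e^{-u(\Delta_{11})}\rangle^2}\le\exp\Big(\frac KC\sum_j(b^1_{1j})^2\Big).
\]
So for any fixed number of replicas, $\E\av\cdot_0$ has a density bounded in $L^2$ with respect to $\E\av\cdot$. All the limits and moment bounds above thus hold under $\E\av\cdot_0$ as well.

Let $F$ be a bounded smooth function of $\Delta^1_{11},\dots,\Delta^m_{11}$ with bounded gradient. Put $e_l=1$ for $l\le m$ and $e_{m+1}=-m$. Integration by parts in the $b^1_{1j}$ gives
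\[
\E\av{\Delta^a_{11}F}_0=\E\Big\langle\sum_{l\le m}\frac{J^a_1\cdot J^l_1}C\,\partial_lF+F\sum_{l\le m+1}\frac{e_l}C\sum_jJ^a_{1j}J^l_{j1}\lambda^l_{j1}\Big\rangle_0 .
\]
By \eqref{eq:mixed}, the coefficient of $F$ tends to $r:=x\,d\,t$. Taking complex exponentials for $F$ shows that $(\Delta^a_{11})_{a\le m}$ tends to a Gaussian vector with mean $r$ and covariance $q+d\,\delta_{ab}$.

Since $m$ is arbitrary, the cavity averages of bounded continuous functions of $\Delta_{11}$ converge jointly in law to their averages under a Gaussian of mean $y=r+\sqrt qZ$ and variance $d$. Restoring the factor $e^u\in(0,1]$ turns this Gaussian into $\nu_y$. The identities $\nu_y(u')=f_d'(y)$ and $\nu_y(u''+u'^2)=(f_d''+f_d'^2)(y)$ now give \eqref{eq:defs}. Every subsequential limit is thus a fixed point, and Lemma~\ref{lem:max} shows that the whole sequence converges.
\end{proof}

\subsection{Hard constraints and the GGY equations}

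\begin{lemma}\label{lem:hard}
For each $z$, as $\beta\to\infty$ the fixed point for $u_\beta$ tends to a fixed point for $u_\infty$. Moreover $\Phi_\beta(z)\to\Phi_\infty(z)$ and $\E\nu_y((\kappa-\Delta)_+^2)\to0$.

If $\kappa<\kappa_c$, then \eqref{eq:rs}--\eqref{eq:norm} has a unique solution. It is the hard fixed point for some $z\in(0,\infty)^2$, and
\begin{equation}\label{eq:legendre}
\begin{aligned}
S+\tfrac14\log(1-\eta^2)&=\Phi_\infty(z)+\tfrac14\sum_\pm z_\pm(1\pm\eta)\\
&=\max\Big\{\tfrac14\log(d_+d_-)+\alpha\E\psi(D,d):\ q_\pm+d_\pm\le1\pm\eta\Big\},
\end{aligned}
\end{equation}
where the maximum is over admissible points and $d_\pm>0$.
\end{lemma}

\begin{proof}
Since $\psi\le0$ and $\Phi_\beta\ge\Phi_\infty>-\infty$, the quantities $\log d_\pm$ and $q_\pm$ at the fixed point stay bounded. So do $t=\E D/d_+$ and $r$. The function $f_d$ and its first two derivatives converge locally uniformly in $(y,d)$. They are bounded by $K(1+y^2)$, because $f_d$ lies between its hard limit and $0$, and $|f_d''|\le1/d$. Every limit point is therefore a hard fixed point, and Lemma~\ref{lem:max} gives the convergence of the fixed point and of $\Phi_\beta$. As $u$ is nondecreasing, $\nu_y((\kappa-\Delta)_+^2)\le(\kappa-y)^2+d$. Dominated convergence gives the third limit.

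The same compactness argument shows that the hard fixed point is continuous in $z$. The vector with components $-\frac14(q_\pm+d_\pm)$ is a subgradient of $\Phi_\infty$. Being continuous, it is the gradient.

Let $\kappa<\kappa_c$. Shrinking the point of Lemma~\ref{lem:kc} slightly gives an admissible point with $D\ge\kappa+c$ and $q_\pm<1\pm\eta$. With $d_\pm=1/z_\pm$, Eq.~\eqref{eq:psibounds} yields
\[
\Phi_\infty(z)+\frac14\sum_\pm z_\pm(1\pm\eta)\ge\sum_\pm\Big[cz_\pm-\frac14\log z_\pm-\frac\alpha2\log\Big(1+\frac1{z_\pm}\Big)\Big]-K .
\]
Since $\alpha<1/2$, each bracket tends to $+\infty$ as $z_\pm$ tends to $0$ or $\infty$. So the left side has a minimum in $(0,\infty)^2$, and there \eqref{eq:norm} holds. Lemma~\ref{lem:max} gives \eqref{eq:legendre}.

Conversely, any solution of \eqref{eq:rs}--\eqref{eq:norm} has $\Gamma\le\alpha/d<1/d_\pm$. It is thus a fixed point for $z'_\pm=1/d_\pm-\Gamma>0$, and it attains the maximum in \eqref{eq:legendre}. It then maximizes $\cF$ at $z$ too. By Lemma~\ref{lem:max} it is the solution already found.
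\end{proof}

\section{Many patterns network}\label{sec:mpn}

\subsection{Site symmetry and the soft free energy}

We return to binary memories on $G$. Let $\varphi$ satisfy $|\varphi(v)-\varphi(w)|\le K(1+|v|+|w|)|v-w|$. Let $\bar\varphi_i$ be either the average of $\varphi(J^1_{ij},J^1_{ji},J^2_{ij},J^2_{ji})$ over $j\in\partial i$, or the average of $\varphi(\Delta^1_{i\mu})$ over $\mu$. Let $\varphi^{\mathrm G}$ be the expectation of $\bar\varphi_i$ in the Gaussian edge network with the same $C$ and $P$. Appendix~\ref{app:diag} proves the following comparison.

\begin{proposition}\label{prop:compare}
For soft $u$ and any $z$, $\E\big[1_\Omega\langle N^{-1}\sum_i|\bar\varphi_i-\varphi^{\mathrm G}|\rangle\big]\to0$.
\end{proposition}

It follows that, in probability,
\begin{equation}\label{eq:free}
n^{-1}\log\Xi\to\Phi_\beta(z)+\tfrac12\log(2\pi e).
\end{equation}
Indeed, both sides are convex in $z$. The derivative of the left side in $z_\pm$ is $-\langle|\Pi_\pm J|^2\rangle/2n$. By Propositions~\ref{prop:cavity} and~\ref{prop:compare} it tends to $-\frac14(q_\pm+d_\pm)$, which is a subgradient of $\Phi_\beta$. Derivatives along a ray are monotone, so the increments of the two sides between $z$ and $\tau z$ agree in the limit. For large $\tau$, both sides at $\tau z$ equal
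\[
\tfrac12\log2\pi-\tfrac14\log(\tau^2z_+z_-)+\alpha u(0)+O(\tau^{-1/2})+o(1).
\]
On the left this follows from $|\sum_{i,\mu}(u(\Delta_{i\mu})-u(0))|\le K\sqrt n|J|$ on $\Omega$. On the right we use $\E_{Z'}u(D+\sqrt dZ')\le\psi(D,d)\le u(D)$. The choice $D=a_\pm=s=0$ gives the lower bound, and $\E u(D)\le u(0)+\beta|\E D|$ gives the upper bound. Letting $\tau\to\infty$ proves \eqref{eq:free}.

\subsection{The volume of solutions and its overlaps}

A sample of \eqref{eq:gibbs} satisfies the constraints only approximately, and only at most sites. Call a site $i$ \emph{$\delta$-good} for $J$ if it satisfies the last two conditions of \eqref{eq:csp} with $\eps=\delta$, and
\[
|(TJ)_i|^2\le(1+\delta)C,\qquad|(\kappa-B_iJ_i)_+|\le\delta\sqrt C .
\]
Let $\cS'_\delta\subset\cS_\delta$ be the set of $J$ with $BJ\ge\kappa$ for which all sites are $\delta$-good. Appendix~\ref{app:repair} proves the next lemma.

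\begin{lemma}\label{lem:repair}
There is an absolute constant $K_1$ with the following property. Fix $\delta\in(0,1)$, $L<\infty$ and a sequence $\theta_N\to0$. Then w.h.p.:
\begin{enumerate}[(a)]
\item For all $i$ and $v\in\mathbb R^P$, some $w$ satisfies $B_iw=v$ and $\|w\|_\infty\le K_1|v|/\sqrt C$.
\item If $\|J\|_\infty\le L$ and all but $\theta_NN$ sites are $\delta$-good, then $J$ is within distance $K_1\delta\sqrt n$ of $\cS'_{K_1\delta}$.
\end{enumerate}
\end{lemma}

To pass from distances to volumes we use the Gaussian shift argument behind the dual Sudakov inequality~\cite{lt}. Let $W_\gamma=\{w:\|w\|_\infty\le\gamma,\ \|Bw\|_\infty\le\gamma\}$. The rows of $B$ are unit vectors, so $W_\gamma$ is an intersection of at most $2n$ symmetric slabs of half-width $\gamma$. By \v Sid\'ak's inequality~\cite{sidak}, its centered Gaussian measure is at least the product of their measures. For a standard Gaussian vector $\zeta$, the symmetry of $W_\gamma$ then gives
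\begin{equation}\label{eq:sidak}
\PP(v+\sigma\zeta\in W_\gamma)\ge e^{-|v|^2/2\sigma^2}\,\PP(|Z|\le\gamma/\sigma)^{2n}.
\end{equation}
In particular $\vol W_\gamma\ge e^{-K(\gamma)n}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} The set $\cS_\eps$ lies in
\[
\mathcal C_\eps(\kappa)=\big\{J:\ BJ\ge\kappa,\ |\Pi_\pm J|^2\le\tfrac n2(1\pm\eta+2\eps)\big\},
\]
on which $u_\beta$ vanishes. Restrict the integral $\Xi$ to this set, use \eqref{eq:free}, and take $\beta$ large. For every $z$ we obtain, w.h.p.,
\begin{equation}\label{eq:upper}
\frac1n\log\vol\mathcal C_\eps(\kappa)\le\frac12\log(2\pi e)+\Phi_\infty(z)+\frac14\sum_\pm z_\pm(1\pm\eta+2\eps)+\eps .
\end{equation}
For $\kappa<\kappa_c$, Lemma~\ref{lem:hard} now gives the uniqueness and the upper bound in (b).

\emph{Part (a).} Choose $\theta>0$ with $\kappa>\sqrt{1+\theta}\,\kappa_c$, and take $\gamma$ so small that $\kappa-\gamma$ satisfies the same inequality. Consider the pairs that dominate $(q_+,q_-)$ for some admissible point with $D\ge\kappa-\gamma$. They form a convex set, closed under increase of either coordinate. By Lemma~\ref{lem:kc} and scaling, it does not contain $(1+\theta)(1+\eta,1-\eta)$. So there is a nonzero $w\ge0$ such that
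\[
\sum_\pm w_\pm q_\pm\ge(1+\theta)\sum_\pm w_\pm(1\pm\eta)
\]
at all these admissible points. At margin $\kappa-\gamma$ and $z=(1,1)+\tau w$, this gives $\Phi_\infty(z)\le-\frac\tau4(1+\theta)\sum_\pm w_\pm(1\pm\eta)$.

Let $\eps$ and $\gamma$ be small compared with $\theta(1-|\eta|)$. Taking $\tau$ large in \eqref{eq:upper} shows that $n^{-1}\log\vol\mathcal C_{\eps+K\gamma}(\kappa-\gamma)\to-\infty$ in probability. But a single $J\in\cS_\eps$ would place $J+W_\gamma$ in this set, and $\vol W_\gamma\ge e^{-K(\gamma)n}$. Hence $\cS_\eps$ is empty w.h.p.

\emph{Lower bound.} Let $\kappa<\kappa_c$ and take $z$ from Lemma~\ref{lem:hard}. Fix $\delta\ll\gamma\ll\eps$. Choose $\beta$ so large that the soft fixed point satisfies \eqref{eq:norm} within $\delta/2$, and $\E\nu_y((\kappa-\Delta)_+^2)<\delta^2/4$.

Truncate the entries of a Gibbs sample at $\pm L$. By Propositions~\ref{prop:cavity} and~\ref{prop:compare}, the mean square change is $O(L^{-2})+o(1)$, both overall and on all but $o(N)$ rows and columns. For large $L$, the same propositions show that w.h.p.\ all but $o(N)$ sites are $\delta$-good after truncation. By Lemma~\ref{lem:repair}(b), w.h.p.\ the set
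\[
\mathcal G=\big\{J:\ \operatorname{dist}(J,\cS'_{K_1\delta})\le(K_1+1)\delta\sqrt n,\ \ |\Pi_\pm J|^2\ge\tfrac n2(1\pm\eta-\delta)\big\}
\]
has Gibbs measure at least $1/2$. Since $u\le0$,
\[
\vol\mathcal G\ge\tfrac12\,\Xi\,\exp\Big(\frac n4\sum_\pm z_\pm(1\pm\eta-\delta)\Big).
\]
Integrate $\PP(J+\sqrt\delta\,\zeta\in\cS'_{K_1\delta}+W_\gamma)$ over $J$. By \eqref{eq:sidak},
\[
\vol(\cS'_{K_1\delta}+W_\gamma)\ge e^{-(K_1+1)^2\delta n/2}\,\PP(|Z|\le\gamma/\sqrt\delta)^{2n}\,\vol\mathcal G .
\]
Lemma~\ref{lem:repair}(a) provides $w_0$ with $Bw_0=\gamma\mathbf 1$ and $\|w_0\|_\infty\le K_1\gamma$. All rows and columns of matrices in $\cS'_{K_1\delta}$ have norm at most $\sqrt{2C}$, so $w_0+\cS'_{K_1\delta}+W_\gamma\subset\cS_\eps$. Now use \eqref{eq:free}, $\Phi_\beta\ge\Phi_\infty$ and \eqref{eq:legendre}. For $\delta$ small enough, they give $n^{-1}\log V_\eps\ge S-\eps$ w.h.p.

\emph{Part (c).} On the set $|J^1|^2,|J^2|^2\le2n$, the left side of \eqref{eq:overlap} is $K/\sqrt n$-Lipschitz. For large $\beta$, Propositions~\ref{prop:cavity} and~\ref{prop:compare} show that w.h.p.\ at least half of the Gibbs pairs lie in this set and make it at most $\delta/2$. The measure \eqref{eq:gibbs} has Gaussian concentration with a constant depending only on $\min z_\pm$. So the pairs in $\cS_\eps^2$ that violate \eqref{eq:overlap} have Gibbs probability at most $e^{-2cn}$, with $c$ independent of $\beta$ and $\eps$.

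By (b) and \eqref{eq:free}, the uniform measure on $\cS_\eps$ has density at most $\exp[n(\Phi_\beta(z)-\Phi_\infty(z)+K\eps)]$ with respect to \eqref{eq:gibbs}. This is at most $e^{cn/2}$ for large $\beta$ and small $\eps$, which proves (c).
\end{proof}

\subsection{Asymptotic behavior at the transition}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
For $\eta\le1-4\alpha$ the maximum in \eqref{eq:kc} is at $\tau=\infty$, so $\kappa_c^2=(1+\eta)/2\alpha$. The assumption on $\alpha$ means that $\eta_c<1-4\alpha$. This proves the first assertion.

Let $\delta=\eta-\eta_c\downarrow0$. At the point \eqref{eq:star} we have $D>\kappa$ and
\[
2\alpha(\E D)^2+a_+^2+d_+=2\alpha\kappa^2+\delta .
\]
So $\E D-\kappa$, $a_+^2$ and $d_+$ are $O(\delta)$. The variable $D-\kappa$ is nonnegative and $1$-Lipschitz in $Z$, hence it tends to zero in $L^2$. The equalities in \eqref{eq:adm} give $a_-^2=4\alpha q+o(1)$ and $q=\alpha\kappa^2+2\alpha q+o(1)$. Thus $q\to q_c=\alpha\kappa^2/(1-2\alpha)<1$ and $d\to1-q_c$. It follows that $x\to-1$ and $r=x\,d\,\E D/d_+\to-\infty$.

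By \eqref{eq:legendre}, \eqref{eq:psibounds} and Jensen's inequality,
\[
S\le\tfrac14\log d_++\alpha\log(\E D-\kappa)+K\le(\tfrac14+\alpha)\log\delta+K .
\]
For the lower bound, insert in \eqref{eq:legendre} the point \eqref{eq:const} with $m=\kappa+\delta/(16\alpha\kappa)$. Take $d_+=\delta/2$ and $d_-=1-\eta-a_-^2$, which tends to $2(1-q_c)$, and use \eqref{eq:psibounds} again.

Finally, $\JH$ is symmetric, so $\JH\cdot\Pi_+J=\sum_{i,\mu}\Delta_{i\mu}$. The left side of \eqref{eq:hebb} therefore equals $|\Pi_+J|^2+\kappa^2|\JH|^2-2\kappa^2NP$. The entries of $\JH$ on distinct edges are pairwise independent, with variance $P/C$ and bounded fourth moment. So w.h.p.\ $|\JH|^2=(\alpha+o(1))n$. This proves \eqref{eq:hebb}, on any regular graph.
\end{proof}

\subsection{The range of connectivities}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
(a) With probability $2^{-C}$, a site $i$ has $b^1_{ij}=-b^2_{ij}$ for all $j\in\partial i$. Then $\Delta_{i1}=-\Delta_{i2}$ for every $J$, and there is no solution. At least $N/(C^2+1)$ sites have disjoint closed neighbourhoods, and for them these events are independent. It remains to note that $N2^{-C}/(C^2+1)\to\infty$.

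(b) Let $Y_{i\mu}=N^{-1}\sum_k\sum_{\nu\ne\mu}\xi_i^\mu\xi_i^\nu\xi_k^\nu\xi_k^\mu$. The matrix $B^{\mathsf T}Y$ is symmetric. So $X=Y\cdot(B\JH-\mathbf 1)$ satisfies, for every $J$,
\[
\kappa X=Y\cdot(\Delta-\kappa)-B^{\mathsf T}Y\cdot(\Pi_+J-\kappa\JH).
\]
Suppose that $J\in\cS_\eps$ and that $\Omega$ and \eqref{eq:hebb} hold. Using $|Y\cdot v|\le\|Y\|_{\ell^4}\|v\|_{\ell^1}^{1/2}|v|^{1/2}$, we get $X\le K\sqrt\delta\,n^{3/4}\|Y\|_{\ell^4}$. Each $Y_{i\mu}$ is a polynomial of degree four with bounded second moment, so $\E\|Y\|_{\ell^4}\le Kn^{1/4}$ by hypercontractivity. On the other hand,
\[
X=\frac1{NC}\sum_{i,\,j\in\partial i,\,k}\ \sum_\mu\ \sum_{\nu,\sigma\ne\mu}\xi_i^\nu\xi_k^\nu\,\xi_k^\mu\xi_j^\mu\,\xi_j^\sigma\xi_i^\sigma .
\]
The constant terms are those with $k=j$ and $\nu=\sigma$, so $\E X=P(P-1)\ge cn$. There remain $O(N^6)$ monomials of degree six with coefficients $O(N^{-2})$, and $O(N^4)$ monomials of degree four with coefficients $O(N^{-1})$. The variance is thus $O(N^2)$, and w.h.p.\ $X\ge cn/2$. Markov's inequality for $\|Y\|_{\ell^4}$ completes the proof.
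\end{proof}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:line} confirm the mechanism proposed in~\cite{apf} and make it quantitative. Near the line \eqref{eq:line}, the $n/2$ symmetric coordinates of a solution are confined, on average, within $O(\sqrt{\eta-\eta_c})$ of $\kappa\JH$. The $\alpha n$ gaps are confined within $O(\eta-\eta_c)$ of the margin. Together they account for the exponent $1/4+\alpha$. The remaining antisymmetric directions keep fluctuations of order one, which is why $q$ stays below one.

The cavity calculation also explains the mean-field assumption of GGY. Its role is played by the factorization \eqref{eq:mixed}, which follows from concentration and from the exchangeability of sites and memories. The loops of the graph do not matter as long as $C=o(N)$. At linear connectivity they give the quantity $X$ above a mean of order $n$, and the threshold moves.

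Some questions remain open. We have not treated $\alpha\ge1/2$ at margins below $1.04$. The instability found in~\cite{apf} at $\kappa=0$ starts exactly at $\alpha=1/2$, so Theorem~\ref{thm:main} is not expected to hold for all $\kappa$ and $\eta$ on a larger interval of loads. Our row conditions are imposed within windows whose width tends to zero after $N\to\infty$. Absence of clustering is proved in the sense of overlaps, and we make no claim about path-connectedness. Finally, the regime $C=K\log N$ with a large fixed $K$ lies between Theorem~\ref{thm:main} and Proposition~\ref{prop:range}(a).

\appendix

\section{Concentration in the Gaussian edge network}\label{app:conc}

We prove \eqref{eq:poincare} and the moment bounds. Here $N=C+1$, and constants may depend on $\beta$, $z$, $k$ and the number of replicas. Write the density \eqref{eq:gibbs} as $e^{-U}/\Xi$. Since $\nabla^2U\ge\min z_\pm$, the Gibbs measure satisfies the $L^k$ Poincar\'e inequality with a dimension-free constant. So does the Gaussian law of $b$. The first fact gives
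\[
\av{|X-\av X|^k}\le K(1+\|B\|)^k\av{|\nabla X|^k}.
\]
For a unit direction $v$ in the space of $b$, let $B_v$ be the operator \eqref{eq:gaps} with $v$ in place of $b$. Then $|B_vJ|^2\le2\max_i|J_i|^2/C$ and $|B_v^{\mathsf T}u'(\Delta)|\le K$. Moreover,
\[
\partial_v\av X=\av{\partial_vX}-\Cov\Big(X,\sum_a\partial_vU(J^a)\Big),\qquad\nabla_J\partial_vU=-B_v^{\mathsf T}u'(\Delta)-B^{\mathsf T}\big(u''(\Delta)B_vJ\big),
\]
where the covariance is under the Gibbs measure. Bounding it by the Poincar\'e inequality gives
\[
|\nabla_b\av X|\le K(1+\|B\|)^2(1+\Theta)\av{|\nabla X|^2}^{1/2},\qquad\Theta^2=\av{\max\nolimits_i|J_i|^2/C}.
\]
Combining the two estimates,
\begin{equation}\label{eq:pre}
\|X-\E\av X\|_k\le K\Big\|(1+\|B\|)^2(1+\Theta)\av{|\nabla X|^k}^{1/k}\Big\|_k .
\end{equation}

It remains to bound $\Theta$. The identity $\av{J\cdot QJ}=n+\av{u'(\Delta)\cdot BJ}$ implies $\av{|J|^2}\le Kn(1+\|B\|)^2$. By exchangeability, $J_{ij}$ and $\Delta_{i\mu}$ have bounded second moments. We also get $\Theta\le K\sqrt N(1+\|B\|)$, so by \eqref{eq:op} the event $\Omega^c$ contributes $o(1)$ to the moments of $(1+\|B\|)^2(1+\Theta)$. Apply \eqref{eq:pre} to each $X=|J_i|/\sqrt C$, for which $|\nabla X|=C^{-1/2}$, and take the maximum over $i$:
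\[
\|\Theta\|_k\le K+KN^{1/k}C^{-1/2}(1+\|\Theta\|_k).
\]
For $k>2$ and large $C$, this bounds $\|\Theta\|_k$. H\"older's inequality in \eqref{eq:pre} now gives \eqref{eq:poincare}. Applied to single entries, \eqref{eq:poincare} gives the moment bounds.

\section{Comparison of the two networks}\label{app:diag}

We prove Proposition~\ref{prop:compare}. Universality through polynomial approximation of an iteration goes back to~\cite{blm}; see also~\cite{dls}. Injective diagrams, and their factorization into branches, come from~\cite{jp}, where the matrix has independent entries. Here we must also control the loops on which the product of the $\xi_i^\mu\xi_j^\mu$ equals one.

\subsection{Shapes and their expectations}

Vectors are indexed either by oriented edges or by constraints $(i,\mu)$. For a vector $Y$, let $\|Y\|_*^2$ be the limit superior of $\E[1_\Omega Y^2]$ at a uniformly chosen index. The operators $B,B^{\mathsf T},T$ are bounded for this seminorm. Let $\zeta^1,\zeta^2,\dots\in\mathbb R^n$ be independent standard Gaussian vectors, which we call the noise.

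A \emph{shape} $\sigma$ is a finite rooted tree whose nodes carry symbolic \emph{locations}, possibly repeated. A location is either a \emph{pair} $\{j,k\}$ of distinct site symbols, or a constraint $(j,\nu)$, where $\nu$ is a pattern symbol. Each of the $L$ links of the tree joins some $\{j,k\}$ to some $(j,\nu)$, and carries the factor $b_{jk}^\nu/\sqrt C$. Each node $\{j,k\}$ carries a monomial in the variables $\zeta^s_{jk},\zeta^s_{kj}$. If the root is a pair, it is oriented.

The vector $Y_\sigma$ is the sum of the product of all these factors over the injective assignments of the symbols that send pairs to edges of the graph and the root to the given index. Let $\cY$ be the span of the $Y_\sigma$, with coefficients independent of $N$. It contains the constants and the noise. It is closed under $T$, which reverses the root; under $B$ and $B^{\mathsf T}$, which add a new root; and under entrywise products, which glue roots. In the last two cases one sums over the possible coincidences of symbols. These rules are the same in both networks.

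Two connected graphs are attached to $\sigma$. The graph $G_\sigma$ has the $v$ site symbols as vertices and the $e$ distinct pairs as edges. The bipartite graph $I_\sigma$ has the $e$ pairs and the $m$ pattern symbols as vertices, with one edge for each distinct variable $b^\nu_{jk}$. Up to a factor $C/P$ for a constraint root, the mean of $Y_\sigma$ at a uniform index is
\begin{equation}\label{eq:mean}
w_\sigma\,\frac{\operatorname{inj}(G_\sigma)\,P(P-1)\cdots(P-m+1)}{NC^{1+L/2}} .
\end{equation}
Here $\operatorname{inj}$ counts injective homomorphisms into the graph. The weight $w_\sigma\ge0$ is the expectation of the monomial in $b$ and $\zeta$. It depends on the type of disorder, but not on the graph.

We always have $\operatorname{inj}(G_\sigma)\le NC^{v-1}$. This is an asymptotic equality if $G_\sigma$ is a tree or if the graph is complete. If $G_\sigma$ has a cycle of length $l\ge3$, then on $G$ the count is $o(NC^{v-1})$. Indeed, by \eqref{eq:hyp}, the number of closed walks of length $l$ is at most $C^l+\Lambda^{l-2}NC=o(NC^{l-1})$.

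Call $\sigma$ \emph{leading} if $G_\sigma$ and $I_\sigma$ are trees and each of its variables $b^\nu_{jk}$ occurs exactly twice. We claim that, in both networks, \eqref{eq:mean} tends to zero unless $\sigma$ is leading.

In the Gaussian edge network, $w_\sigma>0$ forces each variable to occur at least twice. Hence
\begin{equation}\label{eq:count}
v-1+m\le e+m\le1+L/2,
\end{equation}
with equality throughout only for leading shapes. This proves the claim there. The same argument applies to binary memories when $G_\sigma$ is a tree, since the $b^\nu_{jk}$ on a tree are independent signs.

For binary memories and $G_\sigma$ with a cycle, it is enough to show that $w_\sigma>0$ still implies $v-1+m\le1+L/2$. To see this, put the binary memories on the \emph{complete} graph with $C+1$ sites. Consider a vector built from constants and noise by $B,B^{\mathsf T},T$ and products. Its entries are identically distributed polynomials of bounded degree. By induction they have bounded moments. Products are handled by H\"older's inequality. For $B$ and $B^{\mathsf T}$, Eq.~\eqref{eq:op} bounds the second moment, and hypercontractivity bounds the others. Each $Y_\sigma$ is a term in the expansion of such a vector, read off from the underlying tree, and all terms have nonnegative mean. So \eqref{eq:mean} is bounded on the complete graph, which is the required inequality.

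On leading shapes the weights of the two networks coincide. Hence \emph{all joint moments of elements of $\cY$ have the same finite limits in the two networks.}

The same holds for $N^{-1}\sum_i\E\bar Y_i^2$, where $\bar Y_i$ is the average of $Y\in\cY$ over $j\in\partial i$ or over $\mu$. Its terms are two shapes glued at the root site, and \eqref{eq:mean} has one more factor of order $1/C$. The graph $G_\sigma$ is still connected and $I_\sigma$ has at most two components, so $1+L/2$ becomes $2+L/2$ throughout. Boundedness on the complete graph follows from the Cauchy--Schwarz inequality.

\subsection{Subgaussian generators}

If $G_\sigma$ or $I_\sigma$ has a cycle, so does every shape in $Y_\sigma^2$. Then $\|Y_\sigma\|_*=0$ in both networks, and we call $Y_\sigma$ null. Suppose now that both graphs are trees. Whenever a node other than the root has the location of the root, move its subtrees and its noise to the root. This leaves $Y_\sigma$ unchanged and makes all such nodes leaves. The \emph{stem} of a branch at the root is the variable $b^\nu_{jk}$ on its first link.

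We claim that \emph{two branches sharing a symbol that does not belong to the root have the same stem.}

First, the graph $\mathcal L$ of distinct locations and links is a tree. A cycle cannot cross a pair from one of its sites to the other, because each pair is a bridge of $G_\sigma$. It would therefore stay at one site and give a cycle in $I_\sigma$. Apart from leaves at the root location, each branch lies in one component of $\mathcal L$ minus the root. So two branches sharing a non-root pair have the same stem.

If they share a non-root site, both contain the edge of $G_\sigma$ leading from that site towards the root. This is a non-root pair. If they share a non-root pattern symbol $\nu$, both contain the path in $I_\sigma$ from the root's pair or pattern symbol to $\nu$. Either this path contains a non-root pair, or the root is a pair adjacent to $\nu$. In the latter case both branches lie in the component of $\nu$ in $I_\sigma$ minus the root, so again the stems agree. This proves the claim.

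Group the branches by stem into shapes $\sigma_1,\sigma_2,\dots$. They share no non-root symbol. So $Y_\sigma$ equals the root noise times $\prod_aY_{\sigma_a}$, minus shapes with fewer symbols. By induction, every element of $\cY$ is, up to null terms, a polynomial in \emph{generators}: the vectors $\zeta^s$ and $T\zeta^s$, and the $Y_\sigma$ with a single stem and no root noise.

Consider the $k$th moment of such a $Y_\sigma$. In a leading shape formed from $k$ copies, a stem is shared by at most two copies. By the claim, copies with different stems share no non-root symbol. The shape is thus specified by a partial matching of the copies and by boundedly many choices for each matched couple. Its weight factorizes accordingly. The limiting moment is therefore at most $K^kk^{k/2}$.

It follows that any finite family of generators converges in law, and in all moments, to a limit with subgaussian marginals. The limit is the same in both networks, and polynomials are dense in its $L^2$ space. Call a vector \emph{approximable} if, for every $\delta>0$, one element of $\cY$ is within $\delta$ of it in $\|\cdot\|_*$ in both networks. We conclude that approximable vectors are closed under entrywise Lipschitz functions of several arguments, as well as under $B,B^{\mathsf T},T$.

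\subsection{From iterates to Gibbs samples}

Start from $J^{(0)}=0$ and iterate
\[
J^{(s+1)}=J^{(s)}-\tau\big(QJ^{(s)}-B^{\mathsf T}u'(BJ^{(s)})\big)+\sqrt{2\tau}\,\zeta^{s+1}.
\]
Each iterate is approximable. On $\Omega$, the Hessian of $U$ lies between two constants $0<m_1\le m_2$, and $\av{|J|^2}\le Kn$ as in Appendix~\ref{app:conc}. Theorem~1 of~\cite{dk} states that, for $\tau\le2/(m_1+m_2)$, the quadratic Wasserstein distance from the law of $J^{(s)}$ to the Gibbs measure is at most
\[
(1-m_1\tau)^s\av{|J|^2}^{1/2}+1.65\,(m_2/m_1)\sqrt{\tau n}.
\]
So two Gibbs replicas can be coupled to two independent runs of fixed length with an arbitrarily small error in $\|\cdot\|_*$, in both networks.

Let $\varphi$ be Lipschitz. Under such a coupling, choose $Y\in\cY$ within $\delta$ of the vector of values of $\varphi$. In the Gaussian edge network, $\bar\varphi_i-\varphi^{\mathrm G}\to0$ in $L^2$ by \eqref{eq:poincare}. Since $Y$ has bounded fourth moments, the event $\Omega^c$ is negligible, and
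\[
\limsup\frac1N\sum_i\E(\bar Y_i-\varphi^{\mathrm G})^2\le\delta^2 .
\]
The left side involves only the bounded number $\varphi^{\mathrm G}$ and the first two moments of $\bar Y_i$. It therefore takes the same value for binary memories on $G$. There we obtain
\[
\limsup\E\Big[1_\Omega\Big\langle\frac1N\sum_i(\bar\varphi_i-\varphi^{\mathrm G})^2\Big\rangle\Big]\le4\delta^2,
\]
and $\delta$ is arbitrary.

For general $\varphi$, compose it with the projection on a ball of radius $R$. The error at an argument $v$ is at most $K(1+|v|)(|v|-R)_+$. The arguments are arbitrarily close in $\|\cdot\|_*$ to vectors with bounded fourth moments, so $\|(|v|-R)_+\|_*\to0$ as $R\to\infty$. This completes the proof.

\section{Repair of approximate solutions}\label{app:repair}

We prove Lemma~\ref{lem:repair}. The Kashin-type theorem of~\cite{lprtv} states that a $C\times P$ matrix $A$ of independent signs, with $P\le C/2$, satisfies $\|Ay\|_{\ell^1}\ge cC|y|$ for all $y$, with probability at least $1-Ke^{-cC}$. As $C\gg\log N$, w.h.p.\ this holds for all the matrices $\sqrt CB_i^{\mathsf T}$. By duality, $B_i[-1,1]^C$ contains the ball of radius $c\sqrt C$. This is (a). We prove (b) in three steps.

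\emph{Spare rows.} Let $F_i$ be the minimum of $|(\kappa-B_iv)_+|^2$ over the $v$ with $\|v\|_\infty\le L$ and $||v|^2/C-1|\le\delta$. The $F_i$ are identically distributed. Let $F_i^{(\mu)}$ be the minimum without pattern $\mu$, and let $v^{(\mu)}$ attain it. Then
\[
0\le F_i-F_i^{(\mu)}\le\big(\kappa-(B_iv^{(\mu)})_\mu\big)^2 .
\]
Given the other patterns, the right side is uniformly subexponential. So are the martingale differences obtained by revealing the patterns one at a time. Bernstein's inequality gives $\PP(|F_i-\E F_i|>\delta^2C/2)\le2e^{-cC}$. Hence w.h.p.\ all the $F_i$ lie within $\delta^2C$ of each other. If $J$ is as in (b), a good site has $F_i\le\delta^2C$. Every site then has a minimizer $v_i$ with $F_i\le2\delta^2C$.

\emph{Assignment of edges.} Let $U_0$ be the set of sites that are not $\delta$-good, and let $\theta=10(\theta_N+\Lambda/C)\to0$. If $U_0$ is empty, take $U=\emptyset$ below. By the expander mixing lemma, any set $U$ of at most $2|U_0|$ sites spans at most $\theta C|U|/10$ edges.

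Starting from $U_0$, repeatedly add a site with more than $\theta C$ neighbours in the current set. If the set reached size $2|U_0|$, it would span at least $\theta C|U_0|$ edges, which is too many. So the process stops at a set $U$ of size $o(N)$. Each site outside $U$ has at most $\theta C$ neighbours in $U$.

Assign each edge leaving $U$ to its endpoint in $U$. Inside $U$, repeatedly delete a site of degree at most $\theta C$ in the remaining induced graph, and assign its remaining edges to their other endpoints. Such a site always exists, by the bound on spanned edges. In the end, each site of $U$ owns all but at most $\theta C$ of its edges.

\emph{Correction.} On each edge owned by $i$, replace $(J_{ij},J_{ji})$ by $(v_{ij},\eta v_{ij})$. The new row and column at $i$ agree with $(v_i,\eta v_i)$ if $i\in U$, and with the old ones otherwise, except on at most $\theta C=o(C)$ entries. All entries are bounded by $L$. On $\Omega$ and for large $N$, every site is therefore $3\delta$-good, and $J$ has moved by $o(\sqrt n)$.

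Finally, use (a) to add to each row a vector $w_i$ with $B_iw_i=(\kappa-B_iJ_i)_+$ and $\|w_i\|_\infty\le K\delta$. All pattern constraints now hold. Each row and each column has moved by at most $K\delta\sqrt C$, with $K$ absolute. After enlarging $K_1$, the result lies in $\cS'_{K_1\delta}$ and within $K_1\delta\sqrt n$ of the original matrix.

\end{document}
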